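# Dynamic Regret with Bandit Feedback and an Unknown Model of Change

Claude

*Autonomous unpublished manuscript*

## Abstract

Dynamic regret bounds usually measure non-stationarity by the differences between consecutive rounds. We allow instead any list of linear models of change, such as seasonality with any period or dependence on any of several sets of covariates. The right model is unknown, may be inexact, and may switch at unknown times. For strongly convex and smooth functions with interior minimizers, observed through one noisy value per round, a single algorithm has dynamic regret $\widetilde O(d\sqrt{DT})$. Here $D$ is the size of the shortest description of the minimizers, and the rate is optimal even when $D$ is known. The same method gives $\widetilde O(\sqrt{KDT})$ for $K$-armed contextual bandits with arbitrary oblivious contexts. In the stationary case, this answers the model selection question of Foster, Krishnamurthy and Luo (2019) for linear classes. We also show that the guarantee is impossible with adaptive contexts.

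## 1. Introduction

An online learner chooses $x_t\in\mathcal X$ and suffers the loss $f_t(x_t)$ in rounds $t=1,\dots,T$. Static regret compares it with the best fixed decision, which is a weak benchmark when the losses change. Dynamic regret compares it with the minimizers $x_t^*$ of the individual losses:

$$\text{D-Regret}_T=\sum_{t=1}^T f_t(x_t)-\sum_{t=1}^T f_t(x_t^*).$$

This quantity is usually bounded through one of three regularities:

- the path-length $\mathcal P_T=\sum_t\|x_t^*-x_{t-1}^*\|$ (Zinkevich, 2003);
- the squared path-length $\mathcal S_T=\sum_t\|x_t^*-x_{t-1}^*\|^2$ (Zhang et al., 2017);
- the function variation $\mathcal V_T=\sum_t\sup_x|f_t(x)-f_{t-1}(x)|$ (Besbes et al., 2015).

For strongly convex and smooth losses with interior minimizers, Zhao and Zhang (2021) obtain $O(\min\{\mathcal P_T,\mathcal S_T,\mathcal V_T\})$ from several exact gradients per round. With one noisy function value per round, the learner must pay for exploration, and the right amount depends on the unknown regularity. Liu et al. (2025) obtain optimal rates when the number of switches or $\mathcal V_T$ is known, and Wang (2025) adapts to $\mathcal V_T$. Adaptation to an unknown amount of change is also possible in stochastic bandits (Auer et al., 2019; Wei and Luo, 2021) and in oblivious adversarial multi-armed bandits (Zhang, 2026).

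These results exploit one kind of structure, namely that the present resembles the recent past. A seasonal environment, or one driven by covariates, can be very simple while all three regularities are linear in $T$. We ask whether a bandit learner can adapt to the *kind* of structure as well as its amount.

This is a model selection problem, and much of the existing evidence is negative. Adaptation has a polynomial price for general finite classes (Marinov and Zimmert, 2021) and for linear bandits with many arms (Zhu and Nowak, 2022). For nested linear models with few arms and unknown true dimension $D$, Foster et al. (2019) obtain $\widetilde O(D^{1/3}T^{2/3})$ or $\widetilde O(T^{3/4}+\sqrt{DT})$. They assume i.i.d. contexts with well-conditioned covariance, and ask whether $\widetilde O(\sqrt{DT})$ is possible (see also Foster et al., 2020). To our knowledge, this question has remained open.

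We study two problems. In both, the learner observes only a value $y_t\in[-1,1]$ with mean $f_t(x_t)$.

- **Convex problem.** The domain $\mathcal X$ is a closed convex subset of the unit ball of $\mathbb R^d$. Each $f_t$ is $\lambda$-strongly convex with $L$-Lipschitz gradient, where $\lambda\le1$ without loss of generality. The set $\mathcal Z$ of centers of radius-$r$ balls inside $\mathcal X$ contains $0$ and every $x_t^*$. The constants $\lambda,L,r>0$ are known.
- **$K$-armed problem.** Here $\mathcal X=[K]$, and $f_t$ is a row vector in $\mathcal Z=[-1,1]^K$.

The learner has $N$ *models*. Model $j$ has dimension $D_j\ge1$ and reveals features $\phi_{j,t}$ at the start of round $t$. In the convex problem, $\phi_{j,t}\in\mathbb R^{D_j}$ has norm at most one. In the $K$-armed problem, it is a $D_j\times K$ matrix whose columns $\phi_{j,t}(a)$ have norm at most one.

A *description* of $u=(u_1,\dots,u_T)\in\mathcal Z^T$ partitions $[T]$ into intervals. On each interval it gives a model $j$ and a matrix $\Theta$ with $\|\Theta\|_F\le T$ such that $u_t=\Theta\phi_{j,t}$. Its size is the sum of the dimensions $D_j$ over the intervals. Let $\mathcal D(u)$ be the smallest size of a description, or $\infty$ if there is none. The approximation error of $u$ is

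$$\mathcal E(u)=\sum_t\|u_t-x_t^*\|_2^2\quad\text{(convex)},\qquad \mathcal E(u)=\sum_t\|u_t-f_t\|_\infty^2\quad\text{($K$-armed)}.$$

We prove the respective bounds

$$\widetilde O\Big(\inf_u\big\{d\sqrt{T\mathcal D(u)}+\mathcal E(u)\big\}\Big)\qquad\text{and}\qquad\widetilde O\Big(\inf_u\sqrt{KT(\mathcal D(u)+\mathcal E(u))}\Big).$$

Throughout, $\widetilde O$ hides powers of $\log(TN)$. In the convex problem, hidden constants may depend polynomially on $L$, $1/\lambda$ and $1/r$.

The idea is as follows. A learner that spends $\varepsilon$ per round on exploration needs total error about $D/\varepsilon$ to fit $D$ parameters. The choice $\varepsilon=T^{-1/2}$, which simple environments force on it, therefore gives regret $D\sqrt T$. However, the learner can *measure* its error with resolution $\sqrt D/\varepsilon\le\sqrt{DT}$. This is possible because its error sequence lies in the span of the true model and one more known vector, its own sequence of predictions. It then explores more only when the measured error justifies the expense.

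## 2. Algorithm: Audited Tracking

The algorithm combines a *tracker*, which predicts $x_t^*$ or $f_t$, with *auditors*, which measure the tracker's error.

Several ingredients come from earlier work. Estimating a quadratic functional from about $\sqrt D$ samples is studied by Kong and Valiant (2018), and Foster et al. (2019) brought this idea to bandit model selection. Random tests at many time scales appear in Auer et al. (2019) and Wei and Luo (2021). Zhang (2026) separates test rounds from the main learner's rounds and doubles a rate when the tests succeed. Our probes use the gradient estimator of Flaxman et al. (2005) and inverse gap weighting (Abe and Long, 1999; Foster and Rakhlin, 2020).

Assume $T\ge4$, and put

$$H=\lceil\log_2T\rceil+1,\qquad\Lambda=\lceil20\ln(TN)\rceil,\qquad M=8\Lambda+1,\qquad m=1+H^2M.$$

The algorithm runs in phases, each with an exploration level $\varepsilon\le1$. At the start of a phase, number the remaining rounds $1,\dots,n$. A *block* of level $l$ is an interval $\{k2^l+1,\dots,(k+1)2^l\}\subseteq[n]$. There are at most $2T$ blocks, and every interval is a disjoint union of at most $2H$ blocks.

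> **Algorithm 1: Audited Tracking**
>
> 1. Let $\varepsilon$ be the smallest power of two that is at least $\min\{1,d/\sqrt T\}$ (convex) or $\min\{1,\sqrt{K/T}\}$ ($K$-armed).
> 2. Start a phase with a fresh tracker and fresh auditors. For each block $J$ and each $0\le i<H$, *select* $(J,i)$ independently with probability $2^{-i}$.
> 3. In round $t$, obtain the tracker's prediction $z_t\in\mathcal Z$. Then draw a label $c_t$ uniformly from the $m$ elements of $\{0\}\cup\{(l,i,k):0\le l,i<H,\ k\in[M]\}$.
>    - If $c_t=0$, play a *training round* and update the tracker.
>    - If $c_t=(l,i,k)$ and $t$ lies in a level-$l$ block $J$ with $(J,i)$ selected, play a *probe of index $i$* and pass the result to the auditors.
>    - Otherwise, play the *default action*.
> 4. If an auditor raises an alarm and $\varepsilon<1$, double $\varepsilon$ and go to step 2. Otherwise, repeat step 3.

**Tracker.** For a prediction or a feature $x$, write $x^\circ=x$ in the convex problem and $x^\circ=x(x_t)$ in the $K$-armed problem. A training round supplies a vector $\hat g_t$ with $\|\hat g_t\|\le B$, where $B\ge1$. It defines the loss

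$$\ell_t(x)=\|x^\circ-z_t^\circ+\hat g_t\|^2.$$

For each block $J$ and model $j$, one expert is awake on $J$. It starts with weight $1$, $\Theta=0$ and $A=T^{-2}I$. In each round of $J$, it projects $\Theta$ onto $\{\Theta:\Theta\phi_{j,t}\in\mathcal Z\}$ in the norm $\|\Theta\|_A^2=\operatorname{tr}(\Theta A\Theta^\top)$ and predicts $\Theta\phi_{j,t}$. The prediction $z_t$ is the weighted average over the awake experts.

In a training round, each awake expert multiplies its weight by $\exp\big((\ell_t(z_t)-\ell_t(\Theta\phi_{j,t}))/(18B^2)\big)$. With $\phi=\phi_{j,t}^\circ$ and $\rho=\Theta\phi-z_t^\circ+\hat g_t$, it then sets $A\leftarrow A+\phi\phi^\top$, followed by $\Theta\leftarrow\Theta-\rho\phi^\top A^{-1}$.

**Auditor.** An auditor has parameters $\nu\in[1/T,1]$, $\sigma>0$, $\beta\ge0$ and $R>0$. Put $v_i=\min\{1,2^i\nu\}$. In each round it receives a linear map $W_{j,t}$ on $\mathbb R^{p_j}$ for each model $j$, and from each probe it receives a vector $\hat g_t$.

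Suppose a level-$l$ block $J$ ends and $(J,i)$ is selected. For each $k\in[M]$, let $G=\{t\in J:c_t=(l,i,k)\}$. For each model $j$, let $\Pi$ be the orthogonal projector onto $\{(W_{j,t}\theta)_{t\in G}:\theta\in\mathbb R^{p_j}\}$, with submatrices $\Pi_{st}$ indexed by pairs of rounds. The auditor computes

$$Q_{j,k}=\sum_{s,t\in G,\ s\ne t}\hat g_s^\top\Pi_{st}\hat g_t,\qquad C_{J,i}=\max_j\Big[\tfrac23\Big(\operatorname{median}_kQ_{j,k}-\frac{23\sigma^2\sqrt{p_j}}{v_i}\Big)-\beta v_i|J|\Big]_+.$$

It raises an alarm as soon as some $C_{J,i}\ge R$, or

$$\Psi:=\sum_{(J,i)}\min\{1,\,2^iC_{J,i}/R\}\ \ge\ 2H^2+\Lambda.$$

The sum runs over the selected pairs whose block has ended.

**Actions in the convex problem.** Let $\kappa=L/\lambda$. There is one auditor, with

$$\nu=\varepsilon,\qquad\sigma^2=9\kappa^2+\frac d{\lambda^2r^2},\qquad\beta=6\kappa^2,\qquad R=200m\kappa^4\varepsilon T.$$

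Its maps are $W_{j,t}(c,\Theta)=cz_t-\Theta\phi_{j,t}$ with $c\in\mathbb R$, so $p_j=1+dD_j$.

The default action is $z_t$. A probe of index $i$ plays $z_t+hs_t$, where $h=r\sqrt{v_i}$ and $s_t$ is uniform on the unit sphere. It returns $\hat g_t=\frac d{\lambda h}y_ts_t$. A training round does the same with $i=0$, so $B=d/(\lambda r\sqrt\varepsilon)$.

**Actions in the $K$-armed problem.** The default action is $\hat a_t\in\arg\min_az_t(a)$. Let $\Delta_t(a)=z_t(a)-z_t(\hat a_t)$, and let $\delta_t(a)$ be the smallest power of two that is at least $\max\{\varepsilon,\Delta_t(a)\}$. A probe of index $i$ *samples* arm $a$ with probability

$$\pi_{t,i}(a)=\tfrac1K\min\{1,\,2^i\varepsilon/\delta_t(a)\},$$

and plays the default action with the remaining probability. A training round plays the default action with probability $1/2$ and otherwise acts as a probe of index $0$. It gives the tracker $\hat g_t=z_t(x_t)-y_t$, so $B=2$.

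There is one auditor for each $\delta\in\{\varepsilon,2\varepsilon,\dots,2\}$, with

$$\nu=\varepsilon/\delta,\qquad\sigma^2=4K,\qquad\beta=0,\qquad R=\delta\varepsilon T.$$

Its map $W_{j,t}(c,\Theta)$ is $cz_t-\Theta\phi_{j,t}$ with every coordinate satisfying $\delta_t(a)\ne\delta$ set to zero, so $p_j=1+D_j$. If a probe samples an arm $a$ with $\delta_t(a)=\delta$, this auditor receives $\frac K{v_i}(z_t(a)-y_t)$ times the $a$-th basis vector. Otherwise it receives zero.

## 3. Dynamic Regret Analysis

Section 3.1 states the bounds, Section 3.2 gives three lemmas, and Section 3.3 combines them. Section 3.4 compares the result with the classical regularities.

**Assumption 1.** The functions, the features, and the law of $y_t$ for each possible action are fixed before play begins. Given $x_t$, the observation $y_t$ is independent of the past.

Random contexts that do not depend on the learner's actions are covered by conditioning on them.

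### 3.1 Bounds for an Unknown Model

**Theorem 1.** *In the convex problem, under Assumption 1, Algorithm 1 satisfies, for every $u\in\mathcal Z^T$,*

$$\mathbb E[\text{D-Regret}_T]\le\widetilde O\big(d\sqrt{T\mathcal D(u)}+\mathcal E(u)\big).$$

**Theorem 2.** *In the $K$-armed problem, under Assumption 1, Algorithm 1 satisfies, for every $u\in\mathcal Z^T$,*

$$\mathbb E[\text{D-Regret}_T]\le\widetilde O\Big(\sqrt{KT\big(\mathcal D(u)+\mathcal E(u)\big)}\Big).$$

**Remark 1.** The dimensions of unused models do not appear in either bound. The models need not be nested, and the features need no covariance condition. Theorem 1 models only the minimizers, so the functions may otherwise change arbitrarily.

### 3.2 Key Lemmas

We use the martingale Chernoff bounds. If adapted variables $X_t\in[0,b]$ have conditional means $\mu_t$, then each of

$$\sum X_t\ge\tfrac12\sum\mu_t-b\Lambda,\qquad\sum X_t<2\sum\mu_t+b\Lambda\tag{1}$$

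fails with probability at most $e^{-\Lambda}$. The analysis of one phase excludes $O(T^4Nm)$ events of probability at most $e^{-\Lambda}$ each. Their union has probability $O(1/T)$, and "with high probability" means outside this union. For a sequence $q_t$, we write $q(J)=\sum_{t\in J}q_t$.

In the first lemma, the noise level $\sigma^2/v$ multiplies only the square root of the dimension.

**Lemma 1.** *Let $\hat g_t$, $t\in G$, be independent vectors with means $g_t$ and covariances at most $(\sigma^2/v)I$, where $v\le1$ and $\|g_t\|\le\sigma$. Let $g=(g_t)_{t\in G}$, and let $\Pi$ be an orthogonal projector of rank at most $p$, where $p\ge1$. With probability at least $3/4$, the statistic $Q=\sum_{s\ne t}\hat g_s^\top\Pi_{st}\hat g_t$ satisfies*

$$\tfrac12\|\Pi g\|^2-\sigma^2p-\frac{23\sigma^2\sqrt p}v\ \le\ Q\ \le\ \tfrac32\|\Pi g\|^2+\frac{23\sigma^2\sqrt p}v.$$

**Proof.** Let $\Pi_0$ be the block-diagonal matrix with blocks $\Pi_{tt}$. Put $F=\Pi-\Pi_0$, $\xi=\hat g-g$ and $\tau=\sigma^2/v$. Since $0\preceq\Pi_0\preceq I$ and $\operatorname{tr}\Pi_0\le p$,

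$$\|\Pi_0g\|^2\le g^\top\Pi_0g\le\sigma^2p.$$

We have $Q=g^\top Fg+2g^\top F\xi+\xi^\top F\xi$. The diagonal blocks of $F$ vanish, so the last two terms are centered and uncorrelated. In particular,

$$\|\Pi g\|^2-\sigma^2p\le\mathbb EQ\le\|\Pi g\|^2.$$

The terms $\xi_s^\top F_{st}\xi_t$ with $s<t$ are uncorrelated, and each has variance at most $\tau^2\|F_{st}\|_F^2$. Using $\|F\|_F^2\le p$ and $\sigma^2\le\tau$,

$$\operatorname{Var}Q\le4\tau\|Fg\|^2+2\tau^2p\le8\tau\|\Pi g\|^2+10\tau^2p.$$

By Chebyshev's inequality, with probability at least $3/4$,

$$|Q-\mathbb EQ|\le2\sqrt{8\tau}\,\|\Pi g\|+2\tau\sqrt{10p}\le\tfrac12\|\Pi g\|^2+23\tau\sqrt p.\qquad\blacksquare$$

The second lemma shows that an alarm implies a large error, and that a large error causes an alarm.

**Lemma 2.** *Fix the labels and the maps $W_{j,t}$. Suppose that, given the selections, the probes are independent, and a probe of index $i$ in round $t$ has a fixed mean $g_{t,i}$ and covariance at most $(\sigma^2/v_i)I$.*

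*Fix a partition of $[n]$ into intervals. On each interval, fix a model $j$ and a vector $\theta$, and put $w_t=W_{j,t}\theta$. Let $p$ be the sum of the $p_j$ over the intervals. Suppose that fixed numbers $\alpha\in(0,1]$ and $q_t,b_t\ge0$ satisfy the following for all $t$ and $i$, all intervals $J$, and all labels $c$:*

- *(a) $\|g_{t,i}\|^2\le\min\{\sigma^2,\ q_t+\beta v_i\}$;*
- *(b) $2\langle g_{t,i},w_t\rangle-\|w_t\|^2\ge\alpha q_t-b_t-\beta v_i$;*
- *(c) $\sum_{t\in J:\,c_t=c}q_t\ge q(J)/(2m)-\sigma^2\Lambda$.*

*Then the following holds with high probability for all $t$. If there is an alarm by round $t$, then $q([t])\ge R$. If there is none, then*

$$\alpha\,q([t])\le\widetilde O\Big(R+\frac{\sigma^2\sqrt p}\nu+\sigma^2p+\beta\nu T+\sigma\sqrt{\beta pT}+b([n])\Big).\tag{2}$$

**Proof.** *Single blocks.* Fix a selected pair $(J,i)$ and a model $j$. The $M$ statistics $Q_{j,k}$ use disjoint rounds and are independent. By Hoeffding's inequality, more than half of them satisfy Lemma 1, except with probability $e^{-M/8}\le e^{-\Lambda}$. Assume this for all selected pairs and all models.

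Condition (a) gives $\|\Pi g\|^2\le q(J)+\beta v_i|J|$ for every $j$ and $k$. Hence

$$C_{J,i}\le q(J).\tag{3}$$

Now suppose that $J$ lies within one interval of the partition. Use that interval's model $j$, and write $p_J=p_j$. The vector $w=(w_t)_{t\in G}$ lies in the range of $\Pi$, so $\|\Pi g\|^2\ge2\langle g,w\rangle-\|w\|^2$. Conditions (b) and (c) and Lemma 1 then give

$$C_{J,i}\ge2x_J-b(J)-2\sigma^2\Lambda p_J-2\beta v_i|J|-\frac{31\sigma^2\sqrt{p_J}}{v_i},\qquad x_J:=\frac{\alpha q(J)}{12m}.\tag{4}$$

*No early alarm.* Let $t$ be the last round with $q([t])<R$. By (3), every $C_{J,i}$ computed by then is below $R$. Also, $\Psi$ is at most

$$\sum_{J\subseteq[t]}\sum_i\mathbf 1\{(J,i)\text{ selected}\}\min\{1,2^iq(J)/R\}.$$

These summands are independent and lie in $[0,1]$. Their total mean is at most $H^2$, because the blocks of one level are disjoint. By (1), $\Psi<2H^2+\Lambda$ at round $t$, and hence at all earlier rounds.

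*No late alarm.* Fix $t$. Intersect each interval of the partition with $[t]$ and split it into at most $2H$ blocks. For each resulting block, let

$$\eta_J=b(J)+\sigma^2\Lambda p_J+\beta\nu|J|+\sigma\sqrt{\beta p_J|J|}.$$

Call $J$ *heavy* if $x_J\ge100\eta_J$. By Cauchy–Schwarz, the sum of $x_J$ over the other blocks is at most

$$100\Big(b([n])+2H\sigma^2\Lambda p+\beta\nu T+\sigma\sqrt{2H\beta pT}\Big).\tag{5}$$

For a heavy block, let $i_J$ be the smallest index with $v_i\ge93\sigma^2\sqrt{p_J}/x_J$. It exists because the right-hand side is at most $1=v_{H-1}$. By minimality,

$$i_J=0\qquad\text{or}\qquad2^{i_J}\nu\le186\sigma^2\sqrt{p_J}/x_J.\tag{6}$$

Take $i=i_J$ in (4). By heaviness and (6), the subtracted terms total at most $\big(\frac1{50}+\frac1{50}+\frac{372}{10^4}+\frac13\big)x_J\le x_J$. Thus $C_{J,i_J}\ge x_J$ whenever $(J,i_J)$ is selected.

Put $R'=R+186\sigma^2\sqrt p/\nu$. Let $\mathcal H$ be the deterministic family of heavy blocks with $2^{i_J}x_J\le R'$. For $J\in\mathcal H$, define

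$$X_J=\mathbf 1\{(J,i_J)\text{ selected}\}\,2^{i_J}x_J/R'.$$

These variables are independent, lie in $[0,1]$, and have means $x_J/R'$. By (1), at round $t$,

$$\Psi\ge\sum_{J\in\mathcal H}X_J\ge\frac1{2R'}\sum_{J\in\mathcal H}x_J-\Lambda.$$

Suppose there is no alarm by round $t$. A heavy block with $i_J=0$ is always selected, so $x_J\le C_{J,0}<R$. Together with (6), this shows that every heavy block belongs to $\mathcal H$. The sum of $x_J$ over heavy blocks is therefore at most $4(H^2+\Lambda)R'$. Adding (5) proves (2). $\blacksquare$

The tracker combines the online Newton step (Hazan et al., 2007), with changing constraints as in Luo et al. (2016), and sleeping experts on dyadic blocks (Freund et al., 1997; Daniely et al., 2015). Its analysis is standard, and we include it for completeness.

**Lemma 3.** *In a training round, let $g_t$ be the mean of $\hat g_t$ given the past and, in the $K$-armed problem, the arm played. Fix $u$ and put $w_t=z_t^\circ-u_t^\circ$. With high probability,*

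$$\sum_{t:\,c_t=0}\Big(2\langle g_t,w_t\rangle-\tfrac98\|w_t\|^2\Big)\le\widetilde O\big(B^2\mathcal D(u)\big).$$

**Proof.** On $\mathcal Z$ we have $\ell_t\le9B^2$, so $\exp(-\ell_t/(18B^2))$ is concave. The total weight of all experts therefore never increases. Hence the tracker's regret to any expert on that expert's block is at most $18B^2\ln(2TN)$.

Consider a block on which $u_t=U\phi_{j,t}$, and its expert for model $j$. Write $(\Theta',A')$ for the state after a training update. Expanding the squares gives

$$\ell_t(\Theta\phi_{j,t})-\ell_t(u_t)=\|\Theta-U\|_A^2-\|\Theta'-U\|_{A'}^2+\|\rho\|^2\,\phi^\top A'^{-1}\phi.$$

The projections do not increase the distance to $U$, since $u_t\in\mathcal Z$. Also, $\phi^\top A'^{-1}\phi\le\ln(\det A'/\det A)$. Summing shows that the expert's regret is at most $1+9B^2D_j\ln(1+T^3)$.

Split each interval of a shortest description of $u$ into at most $2H$ blocks. This gives

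$$\sum_{c_t=0}\big(2\langle\hat g_t,w_t\rangle-\|w_t\|^2\big)=\sum_{c_t=0}\big(\ell_t(z_t)-\ell_t(u_t)\big)\le\widetilde O(B^2\mathcal D(u)).$$

Finally, $2\langle g_t-\hat g_t,w_t\rangle$ is conditionally centered, with range of length at most $4B\|w_t\|$. Apply Hoeffding's lemma with parameter $1/(16B^2)$, and Markov's inequality to the resulting supermartingale. Except with probability $e^{-\Lambda}$, these terms sum to at most $\frac18\sum\|w_t\|^2+16B^2\Lambda$. $\blacksquare$

### 3.3 Proofs of Theorems 1 and 2

Fix $u$, write $\mathcal D=\mathcal D(u)$ and $\mathcal E=\mathcal E(u)$, and let $\mathcal R$ be the expression inside the claimed bound. Each round has regret at most $2$. It suffices to prove two claims for a phase with $\varepsilon<1$, conditionally on the history before it.

- **(I)** With high probability, an alarm implies $\varepsilon T\le\widetilde O(\mathcal R)$.
- **(II)** The expected regret of the phase is $\widetilde O(\varepsilon T+\mathcal R)$.

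Claim (II) is trivial for $\varepsilon=1$, and the initial level satisfies $\varepsilon T\le2\mathcal R$. Consider the first level that exceeds the threshold in (I). By (II), the phases up to and including that level cost $\widetilde O(\mathcal R)$, as there are at most $H$ of them. Later phases occur with probability $O(1/T)$ and cost at most $2T$ in total. If there is no such level, (II) covers all phases.

To prove the claims, continue the phase until round $n$, ignoring alarms. The tracker never sees the selections or the probes. By Assumption 1, we can therefore generate all labels and training rounds first. These determine every $z_t$ and $W_{j,t}$. Conditionally on them, the selections and probes have the independence required by Lemma 2.

In both proofs, $q_t\in[0,\sigma^2]$ is determined before $c_t$ is drawn. Condition (c) thus holds with high probability by (1).

**Proof of Theorem 1.** We may assume $d^2\mathcal D\le T$, since otherwise the bound is trivial. Put $e_t=z_t-x_t^*$, $\zeta_t=u_t-x_t^*$ and $w_t=z_t-u_t=e_t-\zeta_t$. The sequence $w_t$ has the form required by Lemma 2, with $p\le2d\mathcal D$.

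By the divergence theorem, a probe of radius $h$ has mean $g$ equal to $1/\lambda$ times the average of $\nabla f_t$ over the radius-$h$ ball around $z_t$. Its covariance is at most $\frac d{\lambda^2h^2}I$. Since $\nabla f_t(x_t^*)=0$, smoothness and strong convexity give

$$\|g\|\le\kappa(\|e_t\|+h),\qquad\langle g,e_t\rangle\ge\|e_t\|^2-\kappa h\|e_t\|.$$

With $\omega=\kappa h+2\kappa\|\zeta_t\|$, it follows that

$$2\langle g,w_t\rangle-\|w_t\|^2\ge\|e_t\|^2-2\omega\|e_t\|-\omega^2\ge\tfrac12\|e_t\|^2-6\kappa^2h^2-24\kappa^2\|\zeta_t\|^2.\tag{7}$$

As $h^2\le v_i$, conditions (a) and (b) hold with

$$q_t=2\kappa^2\|e_t\|^2,\qquad\alpha=\frac1{4\kappa^2},\qquad b_t=24\kappa^2\|\zeta_t\|^2.$$

For (I), combine Lemma 3 with (7) and $\frac18\|w_t\|^2\le\frac14\|e_t\|^2+\frac14\|\zeta_t\|^2$. We obtain

$$\sum_{c_t=0}\|e_t\|^2\le24\kappa^2\varepsilon T+\widetilde O(d^2\mathcal D/\varepsilon+\mathcal E).$$

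Condition (c) for the label $0$ then gives

$$q([n])\le96m\kappa^4\varepsilon T+\widetilde O(d^2\mathcal D/\varepsilon+\mathcal E).$$

By Lemma 2, an alarm requires $q([n])\ge200m\kappa^4\varepsilon T$. In that case $\varepsilon T\le\widetilde O(d^2\mathcal D/\varepsilon+\mathcal E)$, which implies (I).

For (II), let $h_t$ be the radius used in round $t$, with $h_t=0$ for the default action. By smoothness, the regret of that round is at most $L\|e_t\|^2+Lh_t^2$. Since $2^{-i}v_i\le\varepsilon$, we have $\mathbb E\sum_{t\le n}h_t^2\le\varepsilon T$. By (2), the sum of $\|e_t\|^2$ over the rounds before the first alarm is, with high probability,

$$\widetilde O\Big(\varepsilon T+\frac{d^{3/2}\sqrt{\mathcal D}}\varepsilon+d^2\mathcal D+d\sqrt{T\mathcal D}+\mathcal E\Big).$$

This is $\widetilde O(\varepsilon T+\mathcal R)$, because $\varepsilon\ge d/\sqrt T$ and $d^2\mathcal D\le T$. The alarm round and the failure event add $O(1)$. $\blacksquare$

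**Proof of Theorem 2.** We may assume $K\le T$. Put $e_t=z_t-f_t$. For auditor $\delta$, the mean of every probe is $e_t$ restricted to the arms with $\delta_t(a)=\delta$. The covariance is at most $(4K/v_i)I$.

Let $w_t$ be $z_t-u_t$ restricted to the same arms. Since $2\langle g,w\rangle-\|w\|^2=\|g\|^2-\|g-w\|^2$, Lemma 2 applies with $p\le2\mathcal D$ and

$$q_t^\delta=\sum_{a:\,\delta_t(a)=\delta}e_t(a)^2,\qquad\alpha=1,\qquad b_t=K\|u_t-f_t\|_\infty^2.$$

Each summand in Lemma 3 is at least $\frac34e_t(x_t)^2-\frac54\|u_t-f_t\|_\infty^2$. Let $\mu_t$ be the distribution of the arm in a training round. Applying (1) to $\mathbf 1\{c_t=0\}\,e_t(x_t)^2$ gives, with high probability,

$$\sum_{t\le n}\sum_a\mu_t(a)\,e_t(a)^2\le\widetilde O(\mathcal D+\mathcal E).\tag{8}$$

Since $\mu_t(a)\ge\varepsilon/(2K\delta_t(a))$, we get $q^\delta([n])\le\widetilde O\big(K\delta(\mathcal D+\mathcal E)/\varepsilon\big)$. An alarm of auditor $\delta$ requires $q^\delta([n])\ge\delta\varepsilon T$. It therefore implies $\varepsilon^2T\le\widetilde O(K(\mathcal D+\mathcal E))$, which proves (I).

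For (II), use $\Delta_t(a)\ge\delta_t(a)/2-\varepsilon$ to write

$$f_t(x_t)-f_t(x_t^*)\le\varepsilon+\Delta_t(x_t)+|e_t(x_t)|+\big(|e_t(x_t^*)|-\delta_t(x_t^*)/2\big)_+.\tag{9}$$

Condition only on the labels and training rounds before round $t$. Since $2^{-i}\pi_{t,i}\le\pi_{t,0}$, the conditional probability of playing $a$ is at most

$$\pi_{t,0}(a)+\mathbf 1\{a=\hat a_t\}\le2\mu_t(a).$$

The left-hand expression gives $\mathbb E\Delta_t(x_t)\le\varepsilon$. The right-hand one, with (8) and Cauchy–Schwarz, gives

$$\mathbb E\sum_{t\le n}|e_t(x_t)|\le\widetilde O\big(\sqrt{T(\mathcal D+\mathcal E)}\big).$$

These terms are nonnegative, so the bounds also hold for the phase stopped at its first alarm.

It remains to bound the last term of (9). Fix $\delta$, and let $q$ be the sum of $q_t^\delta$ before the first alarm. Note that $(x-\delta/2)_+\le\min\{x^2/(2\delta),x\}$ for $x\ge0$. The rounds with $\delta_t(x_t^*)=\delta$ therefore contribute at most $\min\{q/(2\delta),\sqrt{Tq}\}$. By (2), $q\le\delta X+Y$, where

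$$X=\widetilde O\big(\varepsilon T+K\sqrt{\mathcal D}/\varepsilon\big),\qquad Y=\widetilde O\big(K(\mathcal D+\mathcal E)\big).$$

If $\delta X\ge Y$, the contribution is at most $X$. Otherwise it is at most $\sqrt{2TY}$. Both are $\widetilde O(\varepsilon T+\mathcal R)$, because $\varepsilon\ge\sqrt{K/T}$. There are at most $H+1$ values of $\delta$, and the alarm round and the failure event add $O(1)$. This proves (II). $\blacksquare$

### 3.4 Comparisons with the Classical Regularities

**Instance 1 (Three worlds at every lag).** Define $\mathcal P_\ell,\mathcal S_\ell,\mathcal V_\ell$ like the three regularities of Section 1, but with round $t$ compared to round $t-\ell$. Take $N=T$ models, where the feature of model $\ell$ is the basis vector of $\mathbb R^\ell$ indexed by $t\bmod\ell$. Theorem 1 gives expected dynamic regret

$$\widetilde O\Big(\min_{\ell\le T}\Big[d\sqrt{\ell T}+\min\big\{d^{4/5}\ell^{1/5}\mathcal P_\ell^{2/5}T^{3/5},\ \ (dT)^{4/5}\mathcal S_\ell^{1/5},\ \ (dT)^{2/3}\mathcal V_\ell^{1/3}\big\}\Big]\Big).$$

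To see this, partition time into intervals. Put $u_t=x_s^*$, where $s$ is the first round of the interval of $t$ with $s\equiv t\pmod\ell$.

- Intervals of length $k\ell$ give $\mathcal D\le\ell+T/k$ and $\mathcal E\le\min\{k^2\mathcal S_\ell,\ 2k\mathcal V_\ell/\lambda\}$. The second estimate uses $\lambda\|x_s^*-x_t^*\|^2\le2\sup_x|f_s(x)-f_t(x)|$. Take $k$ to be the integer part of $(dT/\mathcal S_\ell)^{2/5}$ or $(dT/\mathcal V_\ell)^{2/3}$. If this is zero, the corresponding bound is trivial.
- Alternatively, start a new interval whenever the lag-$\ell$ path-length inside the current one would exceed $\omega$. This gives $\mathcal D\le\ell(1+\mathcal P_\ell/\omega)$ and $\mathcal E\le T\omega^2/\ell$. Take $\omega=(d^2\ell^3\mathcal P_\ell/T)^{1/5}$.

If one of the three quantities vanishes, a single interval suffices.

The case $\ell=1$ is a bandit counterpart of the bound of Zhao and Zhang (2021). For minimizers with an unknown period $\ell$, all three classical regularities can be $\Theta(T)$, while the regret is $\widetilde O(d\sqrt{\ell T})$.

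**Instance 2 (Linear model selection).** Suppose that $f_t(a)=\langle\theta,\phi_{j,t}(a)\rangle$ for an unknown model $j$ of dimension $D$, with $\|\theta\|\le T$. Theorem 2 with $u_t=f_t$ gives

$$\mathbb E[\text{D-Regret}_T]\le\widetilde O\big(\sqrt{KDT}\big).$$

This is the rate sought by Foster et al. (2019), without i.i.d. contexts or an eigenvalue assumption.

The parameter may also drift. Suppose that $\theta_t$ stays in the unit ball and has unknown path-length $P>0$. Freeze it on at most $1+P/\omega$ intervals on which it moves by at most $\omega=(DP/T)^{1/3}$. The bound becomes $\widetilde O\big(\sqrt{KDT}+\sqrt K(DP)^{1/3}T^{2/3}\big)$. Hu et al. (2026) study drift with changing action sets when the feature map is known.

**Instance 3 (Unknown smoothness).** Let the contexts lie in $[0,1]^k$, with $k$ and $K$ fixed. Suppose the mean loss of each arm is a $\gamma$-Hölder function of the context, for an unknown $\gamma\in(0,1]$. Use one histogram model with $b^k$ cells for each $b\le T^{1/k}$. Then $\mathcal D\le Kb^k$ and $\mathcal E=O(Tb^{-2\gamma})$, so the regret is $\widetilde O\big(T^{(\gamma+k)/(2\gamma+k)}\big)$.

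This is the minimax rate without a margin condition (Rigollet and Zeevi, 2010), attained for all $\gamma$ at once. The impossibility result of Gur et al. (2022) concerns the faster rates available under a margin condition.

## 4. Discussion

### 4.1 Adaptive Features

The auditor learns from pairs of probes with related features. An adversary who chooses the features adaptively can prevent such pairs from occurring. The next theorem shows that this defeats every algorithm, even when the parameter is fixed in advance. Its construction is in the spirit of the switching lower bound of Marinov and Zimmert (2021), and its proof is in Appendix A.

**Theorem 3.** *Let $K=2$ and $D\le T$, and allow the features to depend on past actions. There are two models, of dimensions $1$ and $D$, with the following property. If an algorithm has expected regret at most $D/4$ whenever the first model is exact, then it has expected regret at least $T/16$ in some environment where the second model is exact.*

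Thus regret $\widetilde O(\sqrt T)$ for the first model forces linear regret for some $D=\widetilde O(\sqrt T)$. With oblivious features, Theorem 2 gives $\widetilde O(T^{3/4})$ for such $D$.

### 4.2 Optimality and Limitations

The stationary lower bound for strongly convex and smooth losses over $n$ rounds has order $d\sqrt n$ (Shamir, 2013). Its version for $D$ stationary segments has order $d\sqrt{DT}$ for large $T$, even when $D$ is known (Liu et al., 2025). These bounds allow Gaussian noise, which Theorem 1 covers after truncation and rescaling, at a polylogarithmic cost. So the leading term of Theorem 1 cannot be improved in general.

In Theorem 2, the factor $\sqrt{DT}$ is necessary even for a known model (Chu et al., 2011). We do not claim that the factor $\sqrt K$ is optimal, although the lower bound of Zhu and Nowak (2022) rules out a polylogarithmic dependence on $K$.

We have not optimized the logarithmic factors or the dependence on $\lambda$, $L$ and $r$. Theorem 1 does not cover minimizers on the boundary.

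## 5. Conclusion

Against an oblivious environment, a bandit learner can compete with every piecewise linear description of that environment without knowing the models, the dimensions or the change points. For strongly convex and smooth functions, this extends the best-of-three-worlds guarantee to one-point feedback and to structure that none of the three regularities detects. For contextual bandits with a fixed number of arms, it shows that selecting among linear models costs only logarithmic factors. Both results hold because the learner can measure its error at the scale $\sqrt D$, while removing that error requires the scale $D$. The optimal dependence on $K$ and the case of boundary minimizers remain open.

## Appendix A. Proof of Theorem 3

**Proof.** Split time into $D$ intervals, each of length at least $T/(2D)$. Arm 1 always has zero features and zero loss. Arm 2 is *live* from the start of each interval through its first pull in that interval. For the rest of the interval, it also has zero features and zero loss. While it is live in interval $b$, its feature is $1$ in the first model and the $b$-th basis vector of $\mathbb R^D$ in the second.

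In the first environment, a live pull returns $-1$ with probability $1/4$ and $+1$ otherwise. The first model is exact, with parameter $1/2$. Each live pull has regret $1/2$, so the algorithm makes at most $D/2$ live pulls in expectation.

In the second environment, draw $\theta_1,\dots,\theta_D$ in advance, independently from that same distribution on $\{-1,+1\}$. A live pull in interval $b$ returns $\theta_b$. The second model is exact, with parameter $\theta$.

Each $\theta_b$ is observed at most once. After averaging over $\theta$, the interaction therefore has the same law in both environments. In expectation, at least $D/2$ intervals contain no pull of arm 2.

The event that interval $b$ contains no such pull is independent of $\theta_b$. If it occurs and $\theta_b=-1$, then every round of the interval has regret $1$. The expected regret, averaged over $\theta$, is thus at least

$$\frac D2\cdot\frac14\cdot\frac T{2D}=\frac T{16}.$$

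Some fixed $\theta$ attains this bound. $\blacksquare$
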